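# Near Instance-Optimal Multicast Topology Inference from Joint Loss and Utilization Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** At each receiver, a multicast probe is lost, delayed, or delivered without queueing. We study how many such probes are needed to identify a binary tree with independent links. Each network has a lower bound $n^*$, defined through Hellinger distance, which applies even to a procedure designed for that network. We give one polynomial-time algorithm that knows no link parameters, stops by itself at a prescribed confidence, and uses $\rho^{-4}n^*$ probes up to logarithmic factors. Here $\rho$ is the smallest end-to-end reception probability. The depth of the tree and the link utilizations are unrestricted. We also give an explicit formula for $n^*$, accurate to within the same factors. By comparison, choosing between a loss classifier and a utilization classifier can require nearly $(n^*)^2$ probes. Finally, we prove that a factor $\rho^{-1/2}$ is unavoidable up to logarithms, and that no such guarantee is possible for raw delay values with arbitrary distributions.

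**Keywords.** End-to-end measurements, Topology Discovery, Instance Optimality, Sequential Inference, Multicast Tree.

## I. INTRODUCTION

**Background and Motivation.** Receivers that share part of a multicast tree see correlated performance. Ratnasamy and McCanne [2] used shared losses to recover the tree, and this approach was analyzed and extended in [3].

Duffield, Horowitz and Lo Presti [1] pointed out that a single performance measure wastes information. Their Joint Binary Tree algorithm (JBT) makes each grouping decision from loss or from utilization, whichever has the smaller estimated error. They proved it consistent and proposed using the error estimate to decide when to stop probing. They also found that JBT is sometimes less accurate than one of the classifiers it combines. Their work raises two questions. How many probes does a given network require when loss and utilization are used together in the best possible way? Can one algorithm achieve that number without knowing the network?

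Later work does not appear to answer these questions. Bhamidi, Rajagopal and Roch [4] recover a tree with $N$ receivers from $O(\log^5N)$ probes, assuming bounded delays whose variances are bounded below. This is a worst-case bound for a lossless model. Ni and Tatikonda [5] list information fusion among the main challenges of the subject. They propose convex combinations of tree metrics, without an optimality guarantee for the number of probes.

The general theory of sequential identification, from Chernoff [6] to Degenne and Serré [7], gives optimal rates for a fixed instance as the error probability tends to zero. Such limits say nothing about the cost of learning $\Theta(N)$ link parameters at a fixed confidence. We will see that this cost can dominate.

**Contribution.** We answer both questions for binary trees in the model of [1], up to a factor polynomial in $1/\rho$ and logarithmic otherwise.

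- We define an explicit information $\sigma(k)$ for each interior link. Every reliable procedure needs order $1/\min_k\sigma(k)$ probes (Lemma 1 and Theorem 1).
- A polynomial-time algorithm attains this number on every network, up to $\rho^{-4}$ and logarithmic factors (Theorem 2). If every receiver gets a fixed fraction of the probes, it is therefore within logarithmic factors of every reliable procedure on every network.
- Selection between the two measures, as in JBT, can be nearly quadratically worse, even with three receivers and $\rho=1/2$ (Theorem 3).
- Polynomial dependence on $1/\rho$ is necessary (Theorem 4). For raw delays with arbitrary distributions, no bounded competitive ratio exists (Theorem 5).

The reason fusion helps is that the loss pattern of a probe determines how informative its delays are. Suppose the probe reaches only receivers whose own links seldom queue, and all of them report delay. This is strong evidence of queueing further up. The same report from other receivers may mean little. There are exponentially many loss patterns, and the main technical step is to learn which are informative at a cost only logarithmic in $N$.

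Bottom-up grouping of aggregated receivers is taken from [1]–[3]. The general tools we use are Harris' inequality [8], concentration of self-bounding functions [9] as applied to submodular functions in [10], and prediction by mixtures under logarithmic loss [11].

**Implementation Requirement.** As in the analysis of [1], we assume that each receiver can tell exactly whether a probe experienced queueing. Clock errors and the estimation of propagation delays are outside the model.

**Structure of the Paper.** Section II gives the model and the lower bound. Section III develops a test for three groups of receivers, and Section IV builds the algorithm from it. Section V analyzes the algorithm and compares it with JBT. Section VI proves the impossibility results, and Section VII concludes. The two longest proofs are in the Appendix.

## II. MODEL & INFERENCE

**Tree Model.** The source of the tree $\mathcal T$ has one child, and every other non-leaf node has two. The leaves form the receiver set $R$, with $|R|=N\ge3$. Node $k$ has parent $f(k)$, and the link between them is link $k$. It is *interior* if $k$ is neither a receiver nor the child of the source. The receivers below $k$ form $R(k)$, and we often write $k$ for this set.

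We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

**Loss and Utilization Processes.** For each probe, link $k$ *passes* with probability $\alpha_k\in(0,1]$ and is *free* with probability $\theta_k\in(0,1]$. All these coins are independent, across links and across probes. A node is *reached* if all links from the source to it pass, and *clear* if they are all free.

Let $S$ be the set of reached receivers and $J$ the set of clear receivers. We observe $S$ and $I=S\cap J$. This is the model of [1], with $\alpha_l(k)=\alpha_k$ and $\alpha_u(k)=\alpha_k\theta_k$.

Put $A(k)=P[k\text{ clear}]$ and $\rho=\min_{i\in R}P[i\in S]$. For $W\subseteq R$ define
$$Y(W)=\mathbf 1\{I\cap W\ne\emptyset\},\qquad g(W)=P[Y(W)=1],\qquad \gamma(W)=P[J\cap W\neq\emptyset].$$
Conditioning on $J$ gives
$$\rho\,\gamma(W)\le g(W)\le\gamma(W).\tag{1}$$
For a node $v$ and $U\subseteq R$, let
$$q_v(U)=P[J\cap U\cap R(v)=\emptyset\mid f(v)\text{ clear}],\qquad \beta_v=1-q_v(R).$$

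**Probe Complexity of a Network.** A *procedure* observes probes up to a stopping time $\tau\le\infty$ and, if it stops, returns a binary topology. It is *$\delta$-reliable* if, in every model, it returns a wrong topology with probability at most $\delta$. By continuity, it is equivalent to require this only for parameters strictly below one.

We use the squared Hellinger distance
$$H^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le\tfrac12\sum_x\frac{(P(x)-Q(x))^2}{\max\{P(x),Q(x)\}}.\tag{2}$$
If $P$ is the law of $(S,I)$ in a model on $\mathcal T$, define $n^*$ by
$$1/n^*=\inf\{H^2(P,Q):Q\text{ arises from a model with topology other than }\mathcal T\}.$$

*Lemma 1:* Every $\frac1{10}$-reliable procedure has $P[\tau\le n^*/25]<1/2$.

*Proof:* This is the standard two-point argument. The laws of $n$ probes under $P$ and $Q$ are within total variation $\sqrt{2nH^2(P,Q)}$. Under an alternative $Q$, the procedure returns $\mathcal T$ with probability at most $1/10$. Hence $P[\tau\le n]\le 1/5+\sqrt{2n/n^*}$. ■

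**Information on a Link.** Let $k$ be interior, with sibling $c$ and children $a,b$, labelled so that $\gamma(a)\ge\gamma(b)$. Define
$$\sigma_l(k)=\frac{(1-\alpha_k)^2}{P[S\cap R(k)=\emptyset\mid f(k)\text{ reached}]},\qquad
\sigma_u(k)=\min\{\gamma(b),\gamma(c)\}\,\beta_a\,E\!\left[\frac{(1-\theta_k)^2}{q_k(S)}\right],\tag{3}$$
with $0/0=0$. Put $\sigma(k)=\sigma_l(k)+\sigma_u(k)$, and let $\sigma$ be its minimum over interior links. Since $q_k\ge1-\theta_k$,
$$\sigma_u(k)\le(1-\theta_k)\,\gamma(b).\tag{4}$$
The benefit of fusion is visible in (3). It contains $E[1/q_k(S)]$, which can be far larger than $1/E[q_k(S)]$.

*Theorem 1:* In every model, $n^*\gtrsim1/\sigma$.

The proof is in the Appendix.

## III. A JOINT TEST FOR THREE GROUPS OF RECEIVERS

**The Test.** Let $a,b,c$ be disjoint sets of receivers. We seek evidence that $a$ and $b$ share a link not used by $c$. A *filter* for $a$ is a family $G_a$ of nonempty subsets of $a$. The *trivial* filter contains all of them.

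Fix filters $G_a,G_b$ and integers $n,\ell$. Take two independent batches of $n\ell$ probes, and mark the second with primes. Form two samples of pairs of probes.

1. Pair the $j$th probe with $Y(b)=1$ in the first batch with the $j$th probe with $Y'(c)=1$ in the second, as long as both exist. Keep the pair if
$$S\cap a\in G_a,\qquad S\cap I'\cap c\ne\emptyset.$$
2. Pair the $j$th probes of the two batches. Keep the pair if
$$S\cap a\in G_a,\qquad S\cap b\in G_b,\qquad Y(b)=0,\qquad I\cap S'\cap c\neq\emptyset.$$

The second batch ensures that the conditions on $c$ bias the loss pattern in $a$ in the same way in both samples.

Let sample $i$ have size $n_i$, and let $\hat p_i$ be the fraction of its pairs whose first probe has $Y(a)=0$. Given $n_i$, these indicators are independent Bernoulli variables with some mean $p_i$. Put $\phi(p)=\arcsin\sqrt p$. The test *accepts* if both samples are nonempty and
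$$\phi(\hat p_2)-\phi(\hat p_1)>\sqrt{\ell/n_1}+\sqrt{\ell/n_2}.$$

The Bernoulli relative entropy satisfies
$$\mathrm{kl}(p',p)\ge-2\log\cos(\phi(p')-\phi(p))\ge(\phi(p')-\phi(p))^2.$$
Chernoff's bound therefore gives, for the mean $\hat p$ of $j$ Bernoulli($p$) variables,
$$P\big[|\phi(\hat p)-\phi(p)|>\sqrt{\ell/j}\,\big]\le2e^{-\ell}.\tag{5}$$

**False Acceptance.** In the next lemma, $a,b,c$ need not be receiver sets of nodes. This will allow us to reject an incorrect tree.

*Lemma 2:* Suppose that, for some node $m$, the set $a$ lies below one child of $m$, the set $b$ lies below the other, and $c$ lies entirely below one of the two. For any filters, the test accepts with probability at most $4e^{-\ell}$.

*Proof:* We may assume that both samples can be nonempty. By (5), it suffices to show $p_2\le p_1$.

In both samples, $m$ is reached and clear for the first probe. Condition on this. The two sides of $m$ are then independent. If $c$ is on the side of $b$, both $p_i$ equal $P[Y(a)=0\mid S\cap a\in G_a]$.

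If $c$ is on the side of $a$, the conditions on $b$ can be dropped. Let $q(U)$ be the conditional probability that $J$ misses $U\cap a$, and $\psi(U)$ the conditional probability that $J$ meets $U\cap c$. The event $S\cap I'\cap c\ne\emptyset$ implies $Y'(c)=1$. Given $S$ and $S'$, it has probability $A(m)\psi(S\cap S')$ and is independent of $J$. Thus
$$p_1=\frac{E[\mathbf 1\{S\cap a\in G_a\}\,q(S)\,\psi(S\cap S')]}{E[\mathbf 1\{S\cap a\in G_a\}\,\psi(S\cap S')]}.$$
The expression for $p_2$ is the same, except that $q\psi$ is replaced by the probability that $J$ both misses $S\cap a$ and meets $S\cap S'\cap c$. A decreasing event and an increasing event of independent coins are negatively correlated [8]. Hence $p_2\le p_1$. ■

**Correct Acceptance.**

*Lemma 3:* Let $a,b$ be the children of $k$, in either order, and let $c$ be a node with $R(c)\cap R(k)=\emptyset$. Put $\varepsilon=1-\theta_k$ and $\rho_c=\min_{i\in R(c)}P[i\in S]$. For $v=a,b$ put
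$$\pi_v=P[S\cap v\in G_v],\qquad u_v=E[q_v(S)\mid S\cap v\in G_v].$$
Define
$$\Pi=\rho_c\min\{g(b),g(c)\}\,\varepsilon^2\,\frac{\pi_a\pi_b(1-u_a)}{\varepsilon+u_au_b}.\tag{6}$$
If $n\Pi>256$, the test accepts with probability at least $1-8e^{-\ell}$.

*Proof:* Let $m$ be the nearest common ancestor of $k$ and $c$. Put $\tilde\varepsilon=1-A(k)/A(m)\ge\varepsilon$ and $w=\tilde\varepsilon+(1-\tilde\varepsilon)u_b$. Given that it is nonempty, $S\cap a$ is independent of all coins outside the subtree of $a$, and likewise for $b$. Therefore
$$p_1=u_a,\qquad p_2=\frac{\tilde\varepsilon+(1-\tilde\varepsilon)u_au_b}{w},\qquad p_2-p_1=\frac{\tilde\varepsilon(1-u_a)}w.$$
Put $\Delta=\phi(p_2)-\phi(p_1)$. Since $\phi'(p)=1/(2\sqrt{p(1-p)})$,
$$\Delta^2\ge\frac{(p_2-p_1)^2}{4p_2(1-p_1)}\ge\frac{\varepsilon^2(1-u_a)}{4w(\varepsilon+u_au_b)}.$$
With $\mu=\rho_c\pi_a\pi_b\min\{g(b),g(c)\}\,w$, this gives $n\mu\Delta^2>64$. In particular $n\mu>16$.

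A pair is kept with probability at least $\rho_c\pi_a$ in sample 1, and at least $\mu$ in sample 2. A binomial variable with mean at least $8\ell$ falls below half its mean with probability at most $e^{-\ell}$. Apply this to the two lists paired in sample 1 and to the two sample sizes. Except with probability $4e^{-\ell}$, we get $n_1,n_2\ge n\ell\mu/4$. Then $\Delta>2(\sqrt{\ell/n_1}+\sqrt{\ell/n_2})$, and (5) completes the proof. ■

**The Loss Test.** The pair $(R,S)$ follows our model on the same tree, with no losses and with $\alpha$ in the role of $\theta$. The *loss test* is the test above, applied to these data with trivial filters. Both lemmas hold for it.

For this test, $g(b)$, $g(c)$ and $1-u_a$ are at least $\rho$. Also, $\varepsilon+u_au_b$ is at most twice the denominator of $\sigma_l(k)$. Hence
$$\Pi\ge\rho^2\sigma_l(k)/2.\tag{7}$$

## IV. A FUSED LOSS-UTILIZATION ALGORITHM

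**The Fused Binary Tree Algorithm (FBT).** FBT runs in rounds $n=8,16,32,\dots$. In round $n$ it sets $\ell=\lceil C_0\log(Nn/\delta)\rceil$, where $C_0$ is a large absolute constant, and uses $6n\ell$ new probes:

- one batch of $n\ell$ probes gives empirical versions $\hat g(W)$ of $g(W)$;
- $\ell$ runs of $n$ probes are used to learn filters;
- two batches are used for grouping, and two for verification.

A *cluster* is a set of receivers together with the tree built on it so far. For disjoint clusters $a,b$, Section IV-A constructs a list $\mathcal G(a,b)$ of $O(\ell^4)$ filters for $a$.

We say that $ab|c$ is *confirmed* if some test accepts $(a,b,c)$ or $(b,a,c)$. The tests tried are the loss test and the joint tests with $G_a\in\mathcal G(a,b)$ and $G_b\in\mathcal G(b,a)$. There are $O(\ell^8)$ of them.

Each round has two steps.

1. *Grouping.* Start with the receivers as clusters. Rank the current clusters by $\hat g$, breaking ties in a fixed way. Call $\{a,b\}$ *eligible* if $ab|c$ is confirmed for every other current cluster $c$ ranked above the lower of $a,b$. The top two clusters are always eligible. Merge an eligible pair whose lower member has the lowest rank. Repeat until one tree $\hat{\mathcal T}$ remains.
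2. *Verification.* Consider each interior link of $\hat{\mathcal T}$, with children $a,b$ and sibling $c$. Using the verification batches, require that $ab|c'$ be confirmed for some child $c'$ of $c$, or for $c'=c$ if $c$ is a receiver. If all links meet this requirement, return $\hat{\mathcal T}$. Otherwise start the next round.

*Theorem 2:* Let $0<\delta\le1/10$. FBT is $\delta$-reliable, and its running time is polynomial in $N$ and the number of probes used. In every model with $\sigma>0$, with probability at least $1-\delta$, it returns $\mathcal T$ after
$$\tau\lesssim\rho^{-4}\,\sigma^{-1}\,\Lambda^8\big(\Lambda+\log(1/\delta)\big)\ \text{ probes},\qquad \Lambda=\log\frac{2N}{\rho\sigma}.\tag{8}$$
The same bound holds with $n^*$ in place of $1/\sigma$. Moreover,
$$1/\sigma\lesssim n^*\lesssim\rho^{-4}\Lambda^9/\sigma.\tag{9}$$

### A. Learning the Filters

We want filters that select loss patterns with small $q_a(S)$. We first reduce the pattern to a summary, and then predict $q_a$ from that summary. Let $\mathcal D=\{1,\frac12,\frac14,\dots,\frac1n\}$. The construction is carried out for every run and for all $\lambda\in\mathcal D$ and $1/K\in\mathcal D$.

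**Summarizing the Loss Pattern.** Call a node $v$ of the cluster $a$ *heavy* if $v=a$ or $\hat g(v)>\lambda$, and *light* otherwise. A *fork* is a node with two heavy children. Removing the links from forks to their children splits the heavy nodes into paths, called *chains*. The bottom of a chain is a fork, a receiver, or a node with two light children.

Mark the top of each chain. After a mark $m$ other than the bottom, mark the first node $m'$ further down the chain with $\hat g(R(m)\setminus R(m'))>\lambda$. If there is none, mark the bottom.

The *pieces* are the sets $R(m)\setminus R(m')$ for consecutive marks, and the sets $R(x)$ for bottoms $x$ with two light children. The pieces and the heavy receivers partition $R(a)$. By subadditivity, every piece has $\hat g\le2\lambda$.

A mark $m$ is *lit* if $S\cap R(m)\ne\emptyset$. The lit marks of a chain form an initial segment. The *context* of the chain is their number, with all values above $K$ treated as one context.

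**Prediction.** Each chain, with top $v$, predicts the probability that $Y(v)=0$. In context $0$ it predicts $1$.

In any other context it uses the experts $\xi+\zeta\hat r$, where $\xi,\zeta$ are nonnegative multiples of $1/n$ with $\xi+\zeta\le1$. If the context is $j\le K$ and the $j$th mark is a fork, $\hat r$ is the product of the current predictions of the two chains below that fork. Otherwise $\hat r=0$.

The prediction $\hat q_v$ is the posterior mean over the experts, starting from a uniform prior, with a separate posterior for each context. The posterior is updated only on probes with $Y(v')=1$. Here $v'$ is the sibling of $v$, and $v'=b$ when $v=a$.

Freeze all predictors just before a uniformly chosen probe of the run, drawn once per run. This gives a function $\hat q_a$ of $S\cap a$. The list $\mathcal G(a,b)$ consists of the trivial filter and all the filters
$$\{U\ne\emptyset:\hat q_a(U)\le4s\},\qquad s\in\mathcal D.$$

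Let $\mathcal E$ be the event that
$$\big|\sqrt{\hat g(W)}-\sqrt{g(W)}\big|\le n^{-1/2}\tag{10}$$
for all $W$ of the form $R(v)$ or $R(v)\setminus R(w)$, with $v,w$ nodes of $\mathcal T$. By (5), $P[\mathcal E^c]\lesssim N^2e^{-\ell}$. Put $L=\log(Nn)$.

*Lemma 4:* Let $k,a,b$ be as in (3), and put $\varepsilon=1-\theta_k$. Suppose $n\sigma_u(k)\ge C\rho^{-3}L^8$ for a sufficiently large absolute constant $C$. Given any first batch satisfying $\mathcal E$, with probability at least $1-2e^{-\ell}$ there are $G_a\in\mathcal G(a,b)$ and $G_b\in\mathcal G(b,a)$ such that
$$\frac{\pi_a\pi_b(1-u_a)}{\varepsilon+u_au_b}\gtrsim\frac{\rho^2\beta_a}{L^2}\,E\Big[\frac1{q_k(S)}\Big].\tag{11}$$

The proof is in the Appendix.

## V. ANALYSIS OF CLASSIFIER PERFORMANCE

### A. Performance of FBT

*Proof of Theorem 2:* Each round uses polynomially many tests, chains, contexts and experts. This gives the running time.

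*Reliability.* Condition on everything in a round except its verification batches, and suppose $\hat{\mathcal T}\ne\mathcal T$. Descending from the source, we find a set $U$ that is the receiver set of a node in both trees but is split differently by them. Call a node of $\hat{\mathcal T}$ inside $U$ *mixed* if it meets both parts of the true split. At least one child of $U$ is mixed.

Let $k$ be a deepest mixed node. Then $k$ is interior. Its children $a,b$ are unmixed, so they lie on opposite sides of the true split. Its sibling is a receiver or has unmixed children.

Lemma 2 therefore applies to every test made in verifying $k$. The round returns a wrong tree with probability $O(\ell^8e^{-\ell})$, which is at most $\delta/n$ for large $C_0$. The sum over all rounds is at most $\delta/4$.

*Tests on true nodes.* Consider the first round in which $n\sigma\ge C_1\rho^{-4}L^8$, where $C_1$ is a large constant. Define the filters and test outcomes in advance for all triples of disjoint nodes of $\mathcal T$. Except with probability $O(N^3\ell^8e^{-\ell})\le\delta/n$, the event $\mathcal E$ holds, and so do the conclusions of Lemmas 2–4 wherever they apply to these triples. Assume this.

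Let $k,a,b,c$ be as in (3), and let $c'$ be a node disjoint from $k$. We claim that $ab|c'$ is confirmed in each of two cases:

(i) $\hat g(c')\ge\min\{\hat g(a),\hat g(b)\}$;

(ii) $\gamma(c')\ge\gamma(c)/2$.

If $\sigma_l(k)\ge\sigma/2$, this follows from (7).

Otherwise $\sigma_u(k)\ge\sigma/2$, and (4) gives $n\rho\gamma(b)\ge16$. By (1) and (10), in both cases
$$g(c')\ge\rho\min\{\gamma(b),\gamma(c)\}/4.$$
The same bound holds for $g(b)$. Substituting (11) in (6) gives $\Pi\gtrsim\rho^4L^{-2}\sigma_u(k)$. Hence $n\Pi>256$, which proves the claim.

*Grouping.* Suppose all current clusters are subtrees of $\mathcal T$, and there are at least three. By (i), every pair of true siblings among them is eligible.

Suppose the chosen pair $\{a,b\}$ is not a sibling pair. Below the nearest common ancestor of $a$ and $b$ there is a sibling pair of current clusters. It contains some cluster $c'\notin\{a,b\}$. By Lemma 2, $ab|c'$ is not confirmed. Since $\{a,b\}$ is eligible, $c'$ ranks below both $a$ and $b$. The sibling pair containing $c'$ would then have been preferred, a contradiction. By induction, $\hat{\mathcal T}=\mathcal T$.

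*Verification.* If $c$ is not a receiver, one of its children has $\gamma(c')\ge\gamma(c)/2$. By (ii), verification succeeds at every link.

In this round $n\lesssim\rho^{-4}\sigma^{-1}\Lambda^8$, and the total number of probes so far is $O(n\ell)$. This proves (8). Theorem 1 allows $1/\sigma$ to be replaced by $n^*$ and gives the left side of (9). The right side follows from Lemma 1, applied to FBT with $\delta=1/10$. ■

### B. Comparison with JBT

A classifier is *symmetric* if relabelling the receivers relabels the distribution of its output. A *selection rule* runs a symmetric classifier on the loss data $S$ and another on the utilization data $I$. It returns one of their two answers, and may use all the data to choose. With three receivers and random tie-breaking, JBT is a selection rule.

*Theorem 3:* For each $0<\varepsilon\le1/2$ there is a three-receiver model with $\rho=1/2$ in which the following hold.

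(i) FBT with $\delta=1/10$ returns the correct tree within $O(\varepsilon^{-1}\log^9(1/\varepsilon))$ probes, with probability at least $9/10$.

(ii) Every selection rule using at most $10^{-4}\varepsilon^{-2}$ probes errs with probability at least $1/4$.

*Proof:* Give the receiver links $\alpha=1/2$ and the interior link $\theta=1-\varepsilon$. Set all other parameters to $1$. Then $q_k(S)=\varepsilon$ with probability $3/4$. So $\sigma\ge3\varepsilon/8$, and Theorem 2 gives (i).

The set $S$ is uniform on the eight subsets of $R$. By symmetry, the loss classifier is right with probability $1/3$.

Each value of $I$ has probability within $\varepsilon$ of $1/8$. By (2), the law of $I$ has squared Hellinger distance at most $32\varepsilon^2$ from the uniform law. For $10^{-4}\varepsilon^{-2}$ probes, the total variation distance is below $1/12$. The utilization classifier is therefore right with probability at most $5/12$.

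At least one of the two is right with probability at most $3/4$, which gives (ii). ■

## VI. LIMITS OF ADAPTATION

**Rarely Reached Receivers.** When $\rho$ is small, there may be too few observations to learn which loss patterns are informative.

*Theorem 4:* For each large $M=2^d$ there is a family of models with $N=2M+2$, with $\rho$ of order $1/M$, and with $n^*\lesssim M\log^2M$. Every $\frac1{10}$-reliable procedure has $P[\tau\le M^{3/2}/2]<1/2$ on some member of the family. Thus an overhead of order $\rho^{-1/2}/\log^2(1/\rho)$ over $n^*$ is unavoidable.

*Proof:* *The family.* Parameters not specified below equal $1$. The source link has $\theta=M^{-1/2}$ and leads to a node with two children, a node $k$ and a receiver $c$. Link $k$ has $\theta=1-\varepsilon$, where $\varepsilon=M^{-1/2}/100$. The children of $k$ are a receiver $b$ with $\theta_b=1/2$ and a node $a$.

Below $a$ is a complete binary tree with $M$ bottom nodes. Link $a$ and the links of this tree have $\alpha=1-1/(d+2)$, so each bottom node is reached with probability at least $1/e$. Each bottom node has two receivers:

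- an *anchor*, with $\theta=M^{-4}$;
- a *sensor*, with $\alpha=1/(50M)$, which is either *clean* ($\theta=1$) or *noisy* ($\theta=1/2$).

The family consists of all labellings with at least $M/4$ clean sensors.

*The bound on $n^*$.* Fix a member. Consider the procedure that runs only the verification step, once, on that member's tree, and never stops if it fails. It uses the trivial filters and the filter for $a$ consisting of all patterns that contain a clean sensor. With $\ell$ a large multiple of $d$, it is $\frac1{10}$-reliable, by the argument in Section V-A.

We evaluate (6) in the fixed member.

- At link $k$, the added filter has $u_a=0$ and $\pi_a\gtrsim1$, while $\rho_c=\pi_b=1$. So $\Pi\gtrsim M^{-1/2}\varepsilon\gtrsim1/M$.
- At a link into a bottom node, apply the loss test to its anchor, its sensor, and its sibling's anchor, in that order. This gives $\Pi\gtrsim1/(Md)$.
- At every other interior link, the loss test has $\Pi\gtrsim d^{-2}$.

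So $O(Md^2)$ probes suffice with probability at least $1/2$. Lemma 1 gives $n^*\lesssim Md^2$.

*The lower bound.* Label the sensors independently and uniformly. Let $\bar P$ be the resulting law of $\lfloor M^{3/2}/2\rfloor$ probes, and let $\bar Q$ be the same law with $\varepsilon=0$. At a cost of $o(1)$ in total variation, we may suppose that anchor links are never free.

Call a probe *active* if the source link is free. Reveal which probes are active, and all the sets $S$. These have the same law under $\bar P$ and $\bar Q$. With probability $1-o(1)$, at most $M$ probes are active.

Join each active probe to the sensors it reaches. Both conditional laws factor over the components of this bipartite graph. A component with $s$ probes and $r$ edges has $s\le r+1$. Its remaining data are $r$ bits at sensors and $s$ bits at $b$.

Under $\bar Q$, every outcome on the component has probability at least $2^{-2r-s}$, since all its sensors are noisy with probability at least $2^{-r}$. The two laws on the component are within total variation $s\varepsilon$. By (2), it contributes at most
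$$2s^2\varepsilon^22^{2r+s}\le s\cdot4\varepsilon^216^r$$
to $H^2$.

For the component of a given probe, $r$ is dominated by the total progeny of a branching process with Binomial$(M,1/(50M))$ offspring. Since $16e^{31/50}<32$, induction on the generations gives $E[16^r]\le32$. Summing over active probes gives $H^2(\bar P,\bar Q)\le128M\varepsilon^2+o(1)$. The total variation distance is therefore at most $0.16+o(1)$.

When $\varepsilon=0$, link $k$ has $\alpha=\theta=1$, so the same law arises from a different topology. As in Lemma 1, $\bar P[\tau\le M^{3/2}/2]\le0.36+o(1)$. Labellings outside the family have probability $o(1)$, and the result follows. ■

**Raw Delays.** Suppose now that each receiver reports the sum of the link delays on its path, and that link delays are independent with arbitrary distributions on $[0,\infty]$. Define reliability and $n^*$ for these observations and this larger class of models.

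*Theorem 5:* For every $t$ there is a family of lossless three-receiver delay models with $n^*\le4$, such that every $\frac1{10}$-reliable procedure has $P[\tau\le t]<1/2$ on some member.

*Proof:* The source link and the link to receiver 3 have no delay. The link shared by receivers 1 and 2 adds a fair bit $V$. For $i=1,2$, link $i$ adds $MU_i+s_i(U_i)$. Here $U_i$ is uniform on $\{0,\dots,M-1\}$, and $s_i$ is a fixed function with values in $\{0,\dots,M-2\}$.

Knowing $s_i$, receiver $i$ can decode $V$ exactly. Under either wrong topology, the delays at 1 and 2 are independent given zero delay at 3. The affinity $1-H^2$ is therefore at most
$$\max_{x,y\in[0,1]}\Big(\sqrt{xy/2}+\sqrt{(1-x)(1-y)/2}\Big)=1/\sqrt2.$$
Hence $n^*\le4$.

Now choose $s_1,s_2$ uniformly at random. Except with probability $O(t^2/M)$, neither $U_i$ repeats in $t$ probes. The values $s_i(U_i)$ are then independent and uniform, and shifting one of them by $1$ changes its law by $1/(M-1)$ in total variation.

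The data are thus within $O(t^2/M)$ of the corresponding mixture with $V\equiv0$. Each model in that mixture also arises from a wrong topology. For large $M$, the argument of Lemma 1 finishes the proof. ■

## VII. CONCLUSIONS

For binary trees with independent links, the probe complexity of joint loss and utilization inference is governed by the link quantities (3). One efficient algorithm attains it on every network, up to $\rho^{-4}$ and logarithmic factors. The algorithm uses losses in two ways: as evidence about the topology, and to decide which delay observations are precise.

The best exponent of $1/\rho$ lies between $1/2$ and $4$, and we have not determined it. We have not optimized the constants or the logarithmic factors, and we make no claim about performance at small sample sizes. Non-binary trees and correlated links are not covered.

## APPENDIX

**Proof of Theorem 1.** Fix $k,a,b,c$ as in (3). Write $f=f(k)$, $\theta=\theta_k$ and $\varepsilon=1-\theta$. We modify the model in two steps so that $\theta_k=\alpha_k=1$. The resulting law also arises from a different topology, obtained by regrouping $a,b,c$. By the triangle inequality for $H$, it suffices to show that the two steps cost $O(\sigma_u(k))$ and $O(\sigma_l(k))$ in $H^2$.

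*First step: making link $k$ always free.* Assume $\varepsilon>0$. Reveal $S$ and all coins outside the subtree below $f$. If $\theta_f$ is multiplied by $\theta$, regard this as an extra hidden coin just below $f$. The cost is then at most $A(f)E[H_S^2]$, where $H_S$ compares the laws of $I\cap R(f)$ given $S$ and given that $f$ is clear. There are three cases.

*Case 1: $\gamma(c)\ge\gamma(b)/2$.* Set $\theta_k=1$ and multiply $\theta_a$ and $\theta_b$ by $\theta$. The law of the data given $(Y(a),Y(b))$ is unchanged.

Put $x=1-q_a(S)$ and $y=1-q_b(S)$. Each of the four probabilities of $(Y(a),Y(b))$ changes by $\pm\theta\varepsilon xy$. The four denominators in (2) are at least
$$\theta xy,\qquad\theta x(1-\theta y),\qquad\theta y(1-\theta x),\qquad q_k(S).$$
Each of these is at least $\theta xy\,q_k(S)$. So $H_S^2\le2\theta\varepsilon^2\beta_a\beta_b/q_k(S)$. Since $A(f)\theta\beta_b=\gamma(b)$, the cost is at most $4\sigma_u(k)$.

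*Case 2: $\gamma(c)<\gamma(b)/2$ and $\beta_a\ge1/2$.* Set $\theta_k=1$ and multiply $\theta_f$ by $\theta$. The law of the data given $(Y(k),Y(c))$ is unchanged.

Put $z=1-q_c(S)\le\beta_c\le1/2$. Only the outcomes $(0,1)$ and $(0,0)$ change in probability, each by $\varepsilon z$ in absolute value. Their original probabilities are $q_k(S)z$ and $q_k(S)(1-z)$. So $H_S^2\le\varepsilon^2\beta_c/q_k(S)$, and the cost is at most $2\sigma_u(k)$.

*Case 3: $\gamma(c)<\gamma(b)/2$ and $\beta_a<1/2$.* Every $i\in R(c)$ has $A(i)\le\gamma(c)<A(k)$. On each path from $f$ into $R(c)$, take the first point whose probability of being clear equals $A(k)$, splitting a link's coin into two if necessary. Let $\Omega$ consist of these points and $k$. Multiply $\theta_f$ by $\theta$, and make everything between $f$ and $\Omega$ always free.

Let $X$ be the set of clear points of $\Omega$. In both models, each point lies in $X$ with probability $\theta$. In the new model, $X$ is $\Omega$ or empty.

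Let $Z$ be the set of points of $\Omega$ with a free path down to a receiver in $S$. Points $w$ lie in $Z$ independently, with probabilities $z_w$, and $Z$ is independent of $X$. The data are generated from $X\cap Z$ in the same way in both models.

We have $z_k\le\min\{3/4,2\beta_a\}$. Also $P[Z\setminus\{k\}\neq\emptyset]\le\beta_c/\theta\le\beta_a/2\le1/4$. Hence
$$s:=\sum_{w\ne k}z_w\le2\beta_c/\theta\le\beta_a,\qquad P[Z=\emptyset]\ge1/6.$$

Given $Z$, the two laws of $X\cap Z$ agree if $|Z|\le1$. In general, both put mass at least $1-|Z|\theta$ on $\emptyset$ and at least $1-|Z|\varepsilon$ on $Z$. Their total variation distance is therefore at most $2\theta\varepsilon|Z|$.

Let $p$ and $p'$ be the old and new laws of $X\cap Z$. Then
$$|p(U)-p'(U)|\le2\theta\varepsilon\,E\big[|Z|;\ |Z|\ge2,\ Z\supseteq U\big],\qquad p'(U)\ge\theta P[Z=U]\ge\tfrac\theta6P[Z\supseteq U].$$
Apply Cauchy–Schwarz in (2) and sum over $U$ to get
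$$H_S^2\lesssim\theta\varepsilon^2E\big[2^{|Z|}|Z|(|Z|-1)\big]\le4\theta\varepsilon^2e^{z_k+s}(2z_ks+s^2)\lesssim\varepsilon^2\beta_a\beta_c.$$
The cost is $O(\gamma(c)\beta_a\varepsilon^2)$, which is $O(\sigma_u(k))$.

*Second step: making link $k$ always pass.* Set $\alpha_k=1$. The law of $I$ given $S$ is unchanged, and so is the law of $S\cap R(k)$ given that it is nonempty.

Let $r=P[S\cap R(k)=\emptyset\mid k\text{ reached}]$. Given that $f$ is reached, the probability that $S\cap R(k)$ is empty changes from $r'=1-\alpha_k(1-r)$ to $r$. By (2), the cost is at most
$$\tfrac12(1-\alpha_k)^2(1-r)^2\Big(\frac1{r'}+\frac1{1-r}\Big)\le\sigma_l(k).\qquad■$$

**Proof of Lemma 4.** By (4) and the hypothesis, $\varepsilon\ge1/n$ and $nA(k)\ge C\rho^{-3}L^8$. Put $\nu=\rho/(512L)$. Among the values tried by the algorithm, choose $\lambda$ and $K$ with
$$4\nu A(k)\le\lambda\le8\nu A(k),\qquad 1+L/\nu\le K\le2(1+L/\nu).$$
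Then $n\lambda\ge4$. By (10), for the sets used in the construction,
$$\hat g(W)\le2\lambda\ \Rightarrow\ g(W)\le4\lambda,\qquad\quad \hat g(W)>\lambda\ \Rightarrow\ g(W)\ge\nu A(k).\tag{12}$$

Let $\Sigma$ be the set of lit marks in $a$ and $b$. Fixing $\Sigma$ forces the links above the lit marks to pass. Its other requirements concern disjoint sets of coins, and each such set governs at most one piece that can meet $S$. Hence, given $\Sigma$, the intersections of $S$ with the pieces are independent.

For a chain top $v$, put $\bar q_v=E[q_v(S)\mid\Sigma]$. This depends only on the marks in the subtree of $v$.

*Step 1: the summary loses little information.* We show that
$$E\Big[\frac1{q_k(S)}\Big]\le2E\Big[\frac1{\max\{\varepsilon,\bar q_a\bar q_b\}}\Big].\tag{13}$$

Let $F(U)=-\log(q_a(U)q_b(U))$, so that $e^{-F(U)}=P[J\cap U\cap R(k)=\emptyset\mid k\text{ clear}]$. Conditioned on this event, the clear nodes below $k$ are again generated by independent coins: a child of a clear node is clear with a probability depending only on that child and $U$. Harris' inequality for these coins gives
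$$F(U\cup V\cup V')+F(U)\le F(U\cup V)+F(U\cup V').$$
So $F$ is increasing and submodular. By (1) and (12), each piece $W$ has $\gamma(W)/A(k)\le1/(16L)$. Hence $F(W)\le\kappa:=1/(8L)$.

Condition on $\Sigma$, and let $S_0$ be the set of lit heavy receivers. If $F(S_0)=\infty$, then $\bar q_a\bar q_b=0$, and the conditional form of (13) follows from $q_k\ge\varepsilon$.

Otherwise put $Z=(F(S)-F(S_0))/\kappa$, and let $Z_i$ be its value when piece $i$ is removed from $S$. Submodularity gives
$$0\le Z-Z_i\le1,\qquad\sum_i(Z-Z_i)\le Z.$$
For a nonnegative function of independent variables with these two properties, the theorem of [9] states that
$$\log Ee^{t(Z-EZ)}\le(e^t-t-1)EZ\quad\text{for all real }t.$$
Taking $t=\pm\kappa$ gives $Ee^{\pm\kappa Z}\le\exp((\kappa\pm1)\kappa EZ)$. It follows that
$$E[e^{F(S)}\mid\Sigma]\le(\bar q_a\bar q_b)^{-(1+\kappa)/(1-\kappa)}\le(\bar q_a\bar q_b)^{-1-4\kappa}.$$
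Since $q_k\ge\max\{\varepsilon,e^{-F}\}$,
$$E[1/q_k(S)\mid\Sigma]\le\min\{\varepsilon^{-1},(\bar q_a\bar q_b)^{-1-4\kappa}\}\le\frac{\varepsilon^{-4\kappa}}{\max\{\varepsilon,\bar q_a\bar q_b\}}.$$
As $\varepsilon^{-4\kappa}\le2$, this proves (13).

*Step 2: each context has a good expert.* Consider a chain with top $v$. There are three kinds of nonzero context.

- If $j\le K$ and the $j$th mark is not a fork, $\bar q_v$ is a constant $\xi$.
- If $j\le K$ and the $j$th mark is a fork $x$ with children $y,y'$, split according to whether $x$ is clear. This gives $\bar q_v=\xi+\zeta\bar r$, where $\bar r=\bar q_y\bar q_{y'}$. The constants satisfy $\xi+\zeta\le1$ and $\zeta\le P[x\text{ clear}\mid f(v)\text{ clear}]$.
- If $j>K$, then $\xi\le\bar q_v\le\xi+1/n$ for a constant $\xi$.

To prove the last statement, split according to whether mark $K+1$ is clear. The case where it is not clear contributes a constant. When it is reached and clear, the first $K-1$ pieces meet $I$ independently, each with probability at least $\nu$ by (12). All of them miss $I$ with probability at most $(1-\nu)^{K-1}\le1/n$.

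For any three nonnegative numbers with sum at most $1+1/n$, there is a probability vector with denominator $n$ whose entries are at least $1-4/n$ times those numbers. Apply this to $(\xi,0,1-\xi)$, $(\xi,\zeta,1-\xi-\zeta)$ and $(\xi+1/n,0,1-\xi)$ in the three cases. By the chain rule and data processing for relative entropy, each context has an expert $(\xi',\zeta')$ with
$$\mathrm{kl}(\bar q_v,\xi'+\zeta'\hat r)\le8/n+\zeta\,\mathrm{kl}(\bar r,\hat r).\tag{14}$$
The last term is present only in the second case.

*Step 3: the errors of the chains have a small weighted sum.* Let $\hat q_v^t$ be the predictor before probe $t$ of a run. Evaluating it on an independent probe, define
$$D_v=\sum_{t=1}^nE\big[\mathrm{kl}(\bar q_v,\hat q_v^t)\mid f(v)\text{ reached}\big].$$
On any sequence, the logarithmic loss of a uniform Bayesian mixture exceeds that of any expert by at most the logarithm of the number of experts [11]. Summed over contexts, this excess is at most $B=2(K+1)\log(n+1)\lesssim L^3/\rho$.

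Call a node *live* if it is reached and clear. An update at $v$ occurs with probability $g(v')$. Given an update, $f(v)$ is live, and the coins on link $v$ and below have their usual law. So $\bar q_v$ is the true conditional probability of $Y(v)=0$, given the lit marks below and at $v$.

Suppose the chain ends in a fork $x$, with children $y=y(x)$ and $y'=y'(x)$ labelled so that $|R(y)|\le|R(y')|$. The chain rule gives
$$\mathrm{kl}(\bar q_y\bar q_{y'},\hat q_y\hat q_{y'})\le\mathrm{kl}(\bar q_y,\hat q_y)+\bar q_y\,\mathrm{kl}(\bar q_{y'},\hat q_{y'}).$$
The loss patterns below $y$ and $y'$ are independent given that $x$ is reached. Taking expectations in the mixture bound and using (14), we obtain
$$D_v\le\frac B{g(v')}+8+P[x\text{ live}\mid f(v)\text{ live}]\,\big(D_y+P[Y(y)=0\mid x\text{ live}]\,D_{y'}\big).\tag{15}$$
The last term is absent if the chain does not end in a fork.

Call a fork $x$ in the subtree of $a$ *visited* if it is live and $Y(y(z))=0$ for every fork $z$ such that $x$ lies in the subtree of $y'(z)$. Let $V(x)$ be the probability of this, given that $k$ is live. When (15) is expanded from $v=a$, the term $B/g(v')+8$ of each child of $x$ has coefficient at most $V(x)$.

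Consider the visited forks $x$ with $Y(y(x))=1$. Two of them cannot lie on opposite sides of a fork $z$, since one would force $Y(y(z))=1$ and the other $Y(y(z))=0$. So they lie on one path. Each successive one lies in the smaller subtree of the previous one, so there are at most $\log_2N$ of them.

By (12), a visited fork has $Y(y(x))=1$ with conditional probability at least $\nu$. Therefore
$$\sum_xV(x)\le\nu^{-1}\log_2N.$$
By (1) and (12), every $g(v')$ is at least $\nu\gamma(b)$. Hence
$$D_a\le(1+2\nu^{-1}\log_2N)\Big(\frac B{\nu\gamma(b)}+8\Big)\lesssim\frac{L^6}{\rho^3\gamma(b)}.$$
The same bound holds for $D_b$.

The frozen predictor has expected error $D_a/n$ given that $k$ is reached, and zero error otherwise. By Markov's inequality, each run has error at most $3D_a/n$ with probability at least $2/3$, and similarly for $b$. Also $(\sqrt p-\sqrt{p'})^2\le\mathrm{kl}(p,p')$. So, except with probability $2\cdot3^{-\ell}$, for each $v\in\{a,b\}$ some run satisfies
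$$E\big(\sqrt{\bar q_v}-\sqrt{\hat q_v}\big)^2\le\eta,\qquad\text{where }\ \eta\lesssim\frac{L^6}{\rho^3\gamma(b)\,n}.\tag{16}$$

*Step 4: choosing the filters.* For every value of $\Sigma$ there are $s_a,s_b\in\mathcal D$ with
$$\bar q_a\le s_a,\qquad\bar q_b\le s_b,\qquad\varepsilon\le s_as_b\le4\max\{\varepsilon,\bar q_a\bar q_b\}.$$
To find them, minimize $s_as_b$ subject to the first three inequalities. There are $O(L^2)$ possible pairs. By (13), one fixed pair with $s_as_b\ge\varepsilon$ satisfies
$$p:=P[\bar q_a\le s_a,\ \bar q_b\le s_b]\gtrsim s_as_b\,L^{-2}\,E[1/q_k(S)].\tag{17}$$
It follows that $\gamma(b)\,p\min\{s_a,s_b\}\gtrsim\sigma_u(k)/L^2$. By (16) and the hypothesis on $n$, we have $\eta\le p\min\{s_a,s_b\}/2$.

Let $v\in\{a,b\}$ and put $p_v=P[\bar q_v\le s_v]\ge p$.

If $s_v\le1/32$, take $G_v=\{\hat q_v\le4s_v\}$. Wherever $\bar q_v\le s_v$ and $\hat q_v>4s_v$, the square in (16) is at least $s_v$. Therefore
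$$\pi_v\ge p_v-\eta/s_v\ge p_v/2.$$
Since $\bar q_v\le2\hat q_v+2(\sqrt{\bar q_v}-\sqrt{\hat q_v})^2$, we also have $u_v\le8s_v+2\eta/\pi_v\le10s_v<1/2$.

If $s_v>1/32$, take the trivial filter. Then $u_v\le32s_v$ and $\pi_v\ge\rho$, and
$$\pi_v(1-u_v)=E[1-q_v(S)]\ge\rho\beta_v.$$

If both thresholds are at most $1/32$, the two events in (17) each imply that $k$ is reached, and they are independent given that. So $p_ap_b\ge\rho p$.

In every case, therefore,
$$\pi_a\pi_b(1-u_a)\ge\rho^2\beta_a\,p/8,\qquad\varepsilon+u_au_b\lesssim s_as_b.$$
Together with (17), this gives (11). ■
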